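\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand\Cov{\operatorname{Cov}}
\newcommand\err{\operatorname{err}}
\newcommand\M{\mathcal M}
\newcommand\F{\mathcal F}
\newcommand\A{\mathcal A}

\begin{document}

\title{Universality and Identifiability of Covarion Models\\
with an Unrestricted Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covarion models let a character switch among hidden classes as it
evolves. We determine what they reveal about a phylogeny when the
number of classes is not bounded. First, they are universal: every
model on unrooted metric trees that is compatible with deleting and
renaming taxa is a limit of covarion models. Second, two metric trees
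can produce exactly the same covarion distribution if and only if
they order the distances between taxa in the same way. Third, once
the true model is fixed, adding taxa removes this ambiguity. If the
true process has $r$ hidden states, there are at least $6r^2$ taxa,
and no taxon is equidistant from two others, then no model in the
universal class gives the same distribution on another topology. This
holds for every rate matrix, and it makes maximum likelihood
consistent with no limit or penalty on the number of classes. For an
arbitrary true model in the class that depends on the tree at all,
dense sampling of taxa without such ties determines both the tree and
the model.
\end{abstract}

\begin{IEEEkeywords}
phylogenetics, covarion models, identifiability, exchangeability,
taxon sampling, statistical consistency
\end{IEEEkeywords}

\section{Introduction}

Statistical methods in phylogenetics estimate a tree by fitting a
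model of character evolution to aligned sequences. They can succeed
only if the tree is \emph{identifiable}, that is, determined by the
distribution of site patterns. Identifiability is usually established
within a fixed family of models. In practice the right family is not
known, and hidden classes are added for as long as the fit improves.
One would therefore like to know whether a richer model could explain
the same data on a different tree.

Covarion models are a natural setting for this question. Following an
idea of Fitch and Markowitz \cite{FM}, Tuffley and Steel \cite{TS}
allowed a site to move among unobserved classes, each with its own
substitution process. The general reversible form is due to Whelan
\cite{Whelan}, and versions with many classes are available in
standard software \cite{Baele}. For $c$ classes and $\kappa$
observable states, Allman and Rhodes proved that the tree \cite{AR06}
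and, on seven or more taxa, the numerical parameters \cite{AR09} are
generically identifiable when $c<\kappa$. They left open both larger
numbers of classes and the combination with rate variation across
sites. For mixture models, in which no switching occurs, later work
allows many more classes on large trees \cite{RS,YAR,KS}. Those
results are also generic, and they bound the number of classes in the
competing model as well as in the true one.

Results without such a bound have mainly concerned rates across
sites. Steel, Sz\'ekely and Hendy \cite{SSH} showed that all
topologies give the same two-state distribution for suitable edge
lengths and rate distributions. Evans and Warnow \cite{EW} gave a
perturbative three-taxon example with an unidentifiable divergence
time, and asked how far apart indistinguishable times can be. Steel
\cite{Steel09} showed that pairwise comparisons alone can fail to
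distinguish trees. On the positive side, Matsen, Mossel and Steel
\cite{MMS} showed that the unmixed two-state symmetric model cannot
be mimicked by rate variation on another tree. Mossel and Roch
\cite{MR} proved that large topologies are identifiable under the
Poisson model with an unknown rate distribution, when both the truth
and the competitor obey uniform bounds on edge lengths and rates.

\smallskip

In this article the number of covarion classes is left unrestricted.
We show that this amounts to making almost no modeling assumption.
Call a model \emph{coherent} if the distribution it predicts for any
set of taxa depends only on the unrooted metric tree that they span.
No Markov property, hidden state or continuity is assumed. We prove
that the coherent models are exactly the limits of covarion models.

We then characterize the metric trees that covarion models can
confuse. The order of the pairwise distances is always identifiable,
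and nothing else is. In particular, generic identifiability of the
topology fails for large $c$, and under a molecular clock any two
datings with the same order of nodes can be indistinguishable.

In this negative result the model is chosen after the trees. Our
positive results fix the true model first, and show that with enough
taxa its tree is identifiable against \emph{all} coherent competitors.
They need no genericity of the substitution process, and so they
cover invariable classes, covarion models with discrete or continuous
$\Gamma$ rates \cite{Huel}, and profile mixtures \cite{LP}. They also
bear on the concern that such models are over-parameterized
\cite{BSR}: with enough taxa and sites, superfluous classes cannot
lead maximum likelihood to the wrong tree.

\smallskip

Section \ref{sec:models} defines the models, and Section
\ref{sec:results} states the theorems and outlines the arguments. The
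remaining sections contain the proofs.

\section{The Covarion Model and Coherent Models}\label{sec:models}

Fix $\kappa\ge2$. As in \cite{AR09}, the observable states
$[\kappa]=\{1,\dots,\kappa\}$ are called \emph{bases}.

A \emph{metric tree} on a finite set $X$ of taxa is an unrooted tree
with leaf set $X$, positive edge lengths, and no vertices of degree
two. It need not be binary. We identify it with its path metric $d$
on $X$, which determines it \cite{SS}. Two metric trees on $X$ have
the \emph{same ranking} if
$$d(x,y)\le d(z,w)\iff d'(x,y)\le d'(z,w)\qquad\text{for all }x,y,z,w\in X.$$
We call $d$ \emph{scalene} if $d(x,y)\ne d(x,z)$ for all distinct
$x,y,z$. This excludes only finitely many hyperplanes of edge lengths.

Expressions such as $\gamma d+\beta$ refer to distances between
distinct taxa. Passing from $d$ to $\gamma d+\beta$, with $\gamma>0$,
multiplies all edge lengths by $\gamma$ and then adds $\beta/2$ to
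each pendant edge. It does not change the topology.

\smallskip

A \emph{covarion rate matrix} with $c$ classes is a rate matrix $R$
on $[c]\times[\kappa]$ such that
\begin{enumerate}
\item[(1)] $R$ is time-reversible with respect to a positive
probability vector $\mu$;
\item[(2)] the rate from $(i,j)$ to $(i',j')$ is positive if exactly
one coordinate changes, and zero if both do;
\item[(3)] the rate matrices $Q_1,\dots,Q_c$ for base changes within
the classes are distinct.
\end{enumerate}
These are the members of the model $\Cov(c,\kappa)$ of \cite{AR09} in
which all permitted rates are positive. The stationary process with
rate matrix $R$ runs along the tree, and only the bases at the leaves
are observed. We do not normalize $R$; doing so would merely rescale
the edge lengths. Multiplying the $Q_i$ by separate positive factors
preserves (1) and (2), so (3) can always be arranged by an
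arbitrarily small change.

\smallskip

A \emph{model} $\M$ is any rule assigning to each metric tree $d$, on
any finite set $X$, a probability distribution $\M(d)$ on
$[\kappa]^X$. It is \emph{coherent} if the following holds whenever
$\iota:(Y,d_Y)\to(X,d)$ is a distance-preserving injection of taxa:
$$(\xi_x)_{x\in X}\sim\M(d)\quad\Longrightarrow\quad
(\xi_{\iota(y)})_{y\in Y}\sim\M(d_Y).$$
Thus predictions are unaffected by renaming taxa or by omitting some
of them. (Models on a single tree have been defined through related
symmetries in \cite{ALR}.)

\begin{example}
Run any stationary reversible Markov process along the tree, and let
each leaf report a fixed, possibly random, function of its state.
This gives a coherent model. Instances include GTR+$\Gamma$+I, all
the covarion models of \cite{AR09} with or without rate variation
across sites, profile mixtures with any mixing distribution, and one
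site of a reversible model with interacting sites. Models that need a
root, or separate parameters on each edge beyond its length, lie
outside our framework.
\end{example}

\begin{example}\label{ex:gauss}
Let $K(t)=\int_{[0,\infty)} e^{-\lambda t}\,dC(\lambda)$, where $C$
is a finite measure whose values are real symmetric positive
semidefinite $N\times N$ matrices. For each $\lambda$, the matrix
$(e^{-\lambda d(x,y)})$ is the covariance matrix of a symmetric
$\pm1$-valued process on the tree. Hence there are centered, jointly
Gaussian vectors $Z_x\in\mathbb R^N$ with
$\mathbb E\,Z_xZ_y^T=K(d(x,y))$. Let $\psi$ be a measurable map from
$\mathbb R^N$ to probability vectors on $[\kappa]$. Given $Z$, draw
the bases independently, that of $x$ from $\psi(Z_x)$. This model is
coherent.
\end{example}

The \emph{match function} $F(t)$ of a coherent model is the
probability that two taxa at distance $t$ have the same base. We will
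see in Lemma \ref{lem:match} that it belongs to the class $\F$ of
functions
$$F(t)=\int_{[0,\infty)}e^{-\lambda t}\,d\nu(\lambda),\qquad t>0,$$
where $\nu$ is a positive measure of mass at most $1$ with
$\nu(\{0\})\ge1/\kappa$. The \emph{order} of $F$, or of the model, is
the number of points in the support of $\nu$. A reversible chain with
$r$ states gives order at most $r$, so a covarion model has order at
most $c\kappa$.

A coherent model is \emph{informative} if $F$ is not constant, in
which case $F$ is strictly decreasing. Covarion models are
informative, since $F(0+)=1>F(\infty)$. A coherent model that is not
informative does not depend on the tree at all (Lemma
\ref{lem:match}).

\section{Statement of Theorems and Overview}\label{sec:results}

Our first theorem says that covarion models are universal.

\begin{thm}\label{thm:univ}
A model $\M$ is coherent if and only if, for every finite collection
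of metric trees and every $\epsilon>0$, there is a covarion rate
matrix whose distribution on each tree $d$ of the collection is
within $\epsilon$ of $\M(d)$.
\end{thm}

The second says exactly which trees can be confused.

\begin{thm}\label{thm:rank}
For metric trees $d_1,\dots,d_m$ on the same set of at least two
taxa, the following are equivalent.
\begin{enumerate}
\item[(a)] There are informative coherent models with
$\M_1(d_1)=\dots=\M_m(d_m)$.
\item[(b)] The trees have the same ranking.
\item[(c)] For every sufficiently large $c$, there are covarion rate
matrices $R_1,\dots,R_m$ with $c$ classes such that the pairs
$(d_k,R_k)$ all give exactly the same distribution.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:rank}
\leavevmode
\begin{enumerate}
\item[(i)] For $n\ge4$ taxa and all sufficiently large $c$, each
binary topology has a non-empty open set of $\Cov(c,\kappa)$
parameters whose distributions also arise on every other binary
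topology.
\item[(ii)] Under a molecular clock, the rooted topology and the
order of the node ages are identifiable among all informative
coherent models. Any two assignments of ages with that order give the
same distribution for suitable covarion rate matrices.
\item[(iii)] Let $d$ be the quartet $12|34$, with pendant lengths
$t_1,\dots,t_4$ and internal length $t_0$. Some covarion distribution
on $d$ also arises on a different, possibly unresolved, topology if
and only if $|t_i-t_j|>t_0$ for all $i\in\{1,2\}$ and $j\in\{3,4\}$.
\end{enumerate}
\end{cor}

We now fix the true model $\M$. The competitor $(d',\M')$ remains
arbitrary.

\begin{thm}\label{thm:finite}
Let $\M$ be an informative coherent model of finite order $r$, and
$d$ a scalene metric tree on $n$ taxa. Suppose either that
\begin{enumerate}
\item[(i)] $n\ge6r^2$, or that
\item[(ii)] $n\ge24r+12$ and the edge lengths avoid a set of measure
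zero depending only on $r$ and the topology.
\end{enumerate}
If $\M'$ is coherent and $\M'(d')=\M(d)$, then $d'=\gamma d+\beta$
for some $\gamma>0$ and $\beta$. In particular, the topologies agree.
If both match functions tend to $1$ at $0$, as they do for covarion
models, then $\beta=0$.
\end{thm}

The constants $\gamma$ and $\beta$ cannot be removed in general,
since $d\mapsto\M(\gamma d+\beta)$ is coherent for $\gamma>0$ and
$\beta\ge0$. To measure the remaining error on a set $Y$ of taxa, put
$$\err_Y(d',d)=\inf_{\gamma>0,\ \beta}\ \max_{x\ne y\in Y}
|\gamma d'(x,y)+\beta-d(x,y)|.$$
Suppose $d$ induces a binary tree on $Y$, and $\err_Y(d',d)$ is less
than half its shortest internal edge. Then $d'$ induces the same
topology on $Y$, by the four-point condition \cite{SS}.

The next theorem allows infinite order. The added taxa may be placed
anywhere, subject to the stated conditions.

\begin{thm}\label{thm:dense}
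Let $\M$ be an informative coherent model, $d_0$ a scalene metric
tree on a set $Y$ of at least nine taxa, and $D,\epsilon>0$. There is
an $n_0$ with the following property. If $d$ is a scalene metric tree
extending $d_0$, with at least $n_0$ taxa and diameter at most $D$,
and $\M'(d')=\M(d)$ for a coherent $\M'$, then
$\err_Y(d',d)<\epsilon$.
\end{thm}

\begin{cor}\label{cor:ml}
Draw $k$ independent sites from $\M(d)$. Choose a tree $\hat d_k$ and
a covarion rate matrix whose log-likelihood is within $o(k)$ of the
supremum over all metric trees and all covarion rate matrices, with
any number of classes. Under the hypotheses of Theorem
\ref{thm:finite}, almost surely $\err_X(\hat d_k,d)\to0$, where $X$
is the set of all taxa. Under those of Theorem \ref{thm:dense},
almost surely $\err_Y(\hat d_k,d)<\epsilon$ for all large $k$.
\end{cor}

In the limit of dense sampling, the model is determined as well.

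\begin{thm}\label{thm:model}
Let $d,d'$ be metrics on a countably infinite set $X$ whose finite
restrictions are metric trees. Suppose $d$ is scalene and has no
isolated points. Let $\M,\M'$ be coherent, with $\M$ informative, and
suppose $\M(d|_Y)=\M'(d'|_Y)$ for all finite $Y\subset X$. Then
$d'=\gamma d+\beta$ with $\gamma>0$ and $\beta\ge0$, and
$\M(\tilde d)=\M'(\gamma\tilde d+\beta)$ for every metric tree
$\tilde d$.
\end{thm}

\begin{rem}
Theorems \ref{thm:dense} and \ref{thm:model} fail without the scalene
hypothesis. If $d$ is ultrametric, so is $d^2$. In Example
\ref{ex:gauss} take $N=1$ and let the base record the sign of $Z_x$.
The kernels $e^{-t}$ on $d$ and $e^{-\sqrt t}$ on $d^2$ then give the
same distribution, however many taxa there are. Thus departures from
a clock are what make edge lengths identifiable without a model.
\end{rem}

\begin{rem}
We give no explicit values for $c$ in Theorem \ref{thm:rank} or $n_0$
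in Theorem \ref{thm:dense}. Theorem \ref{thm:rank} concerns the
general covarion model, and is not claimed for its scaled submodel.
For $c<\kappa$, the results of \cite{AR09} need far fewer taxa than
Theorem \ref{thm:finite} and also recover $R$, but they compare it
only with models having the same number of classes.
\end{rem}

The proofs proceed as follows. In Section \ref{sec:rep} we attach
many copies of subtrees at one point of a tree. Coherence makes the
copies exchangeable, and their limiting pattern frequencies serve as
a hidden state. This is an argument of de Finetti type, carried out
through moments in the manner of \cite{BCR}. Invariant processes on
the discrete tree of infinite degree were studied by Aldous
\cite[\S13]{Aldous}. Section \ref{sec:approx} approximates the hidden
process by covarion models.

In Section \ref{sec:mimic} we show that trees with the same ranking
share a family of Gaussian distributions, and that this family has
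the largest dimension coherence permits. Approximation then becomes
exact equality by a fixed point argument.

Sections \ref{sec:finite} and \ref{sec:dense} use only the match
function. Its monotonicity was used in \cite{AR09} to recover edge
lengths once $R$ is known. Here total positivity and analyticity allow
the same when the competitor's match function is unknown. Section
\ref{sec:model} proves Theorem \ref{thm:model}.

\section{Representing a coherent model by a hidden process}\label{sec:rep}

A \emph{pattern} is a finite rooted tree with positive edge lengths
and a base at each non-root leaf, taken up to isomorphism. The root
is unobserved and may have any degree. Other vertices of degree two
are suppressed. The product $ab$ of two patterns is formed by
identifying their roots, and the one-vertex pattern is denoted by
$1$. A \emph{branch} is a pattern whose root has degree one. The
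patterns are thus the monomials in the set $\mathcal B$ of branches.

Let $\ell_{j,t}$ be the branch with one edge, of length $t$, and base
$j$. For $a\ne1$, let $\theta_ta$ be obtained by attaching an edge of
length $t$ at the root of $a$ and moving the root to its far end. Set
$\theta_t1=1$. Every non-trivial pattern is built from the
$\ell_{j,t}$ by products and the maps $\theta_t$.

For a coherent model $\M$, let $\tau(a)$ be the probability of the
bases of $a$, on the metric tree spanned by its observed leaves, with
$\tau(1)=1$. Then $\tau$ determines $\M$. Since the root plays no
role,
\begin{equation}\label{eq:move}
\tau(a\cdot\theta_tb)=\tau(\theta_ta\cdot b).
\end{equation}

A \emph{hidden process} consists of a probability space
$(\Omega,\mu)$, a strongly continuous semigroup $P_t$ of self-adjoint
Markov operators on $L^2(\mu)$, and non-negative functions
$\phi_1,\dots,\phi_\kappa$ with sum $1$. Here a Markov operator is a
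positivity-preserving contraction that fixes $1$. The usual pruning
recursion
\begin{equation}\label{eq:prune}
\hat\ell_{j,t}=P_t\phi_j,\qquad \widehat{ab}=\hat a\,\hat b,\qquad
\widehat{\theta_ta}=P_t\hat a
\end{equation}
assigns to each pattern a function $\hat a$ with values in $[0,1]$.

\begin{lem}\label{lem:rep}
For every coherent model there is a hidden process with
$\tau(a)=\int\hat a\,d\mu$ for all patterns $a$.
\end{lem}

\begin{proof}
We use the multivariate Hausdorff moment theorem \cite{HS}. Suppose a
linear functional on polynomials in variables $z_b$, $b\in\mathcal
B$, sends $1$ to $1$ and is non-negative on all products of factors
$z_b$ and $1-z_b$. Then it is integration against a unique
probability measure on $[0,1]^{\mathcal B}$. (The case of infinitely
many variables follows from the finite case by Kolmogorov's extension
theorem.)

Regard the branches as variables and extend $\tau$ linearly. Given
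branches $b_1,\dots,b_k,b'_1,\dots,b'_l$, with repetitions allowed,
join them all at their roots. By coherence and inclusion--exclusion,
$$\tau\big(b_1\cdots b_k(1-b_1')\cdots(1-b_l')\big)$$
is the probability, on this tree, that every $b_i$ shows its
prescribed bases and no $b_i'$ does. It is therefore non-negative. We
obtain a measure $\mu$ on $\Omega=[0,1]^{\mathcal B}$ with
$\tau(a)=\int a\,d\mu$, where $a$ is viewed as a monomial function.
Polynomials are dense in $L^2(\mu)$.

The same argument applies to the functional
$a\otimes b\mapsto\tau(a\cdot\theta_tb)$ in two sets of variables,
with the two groups of branches attached at opposite ends of an edge
of length $t$. It gives a probability measure on $\Omega\times\Omega$
with both marginals $\mu$, which is symmetric by \eqref{eq:move}.
Conditioning one coordinate on the other defines a self-adjoint
Markov operator $P_t$ with
$$\langle a,P_tb\rangle=\tau(a\cdot\theta_tb)=\langle a,\theta_tb\rangle$$
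for all patterns $a,b$. By density $P_tb=\theta_tb$ in $L^2(\mu)$,
and hence $P_sP_t=P_{s+t}$.

We next prove continuity. We have $P_t=P_{t/2}^2\ge0$, so uniqueness
of positive roots gives $P_t=P_1^t$ for rational $t>0$. Also
$P_s-P_{s+t}=P_{s/2}(I-P_t)P_{s/2}\ge0$, and this monotonicity extends
the formula to all $t>0$. As $t\downarrow0$, $P_t$ therefore converges
strongly to a self-adjoint Markov projection $P_0$ with $P_0P_t=P_t$.
Each branch lies in the range of some $P_t$, so is fixed by $P_0$. If
$f$ is bounded and fixed by $P_0$, then $P_0(f^2)\ge f^2$ by Jensen's
inequality. The two sides have the same integral, so they are equal.
The bounded fixed functions thus form an algebra, which contains all
polynomials. Hence $P_0=I$.

Finally, coherence gives $\sum_j\tau(a\ell_{j,s})=\tau(a)$ for all
$a$, so $\sum_j\ell_{j,s}=1$ in $L^2(\mu)$. Let $(\phi_j)$ be a weak
limit of $(\ell_{j,s})$ along a sequence $s\downarrow0$. Then
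$\phi_j\ge0$ and $\sum_j\phi_j=1$. From
$P_t\ell_{j,s}=P_s\ell_{j,t}$ we get $P_t\phi_j=\ell_{j,t}$. Thus
$\hat a=a$ for every pattern.
\end{proof}

\begin{lem}\label{lem:match}
The match function $F$ of a coherent model lies in $\F$. If it is
constant, then $\M(d)$ does not depend on $d$.
\end{lem}

\begin{proof}
We have $F(t)=\sum_j\langle\phi_j,P_t\phi_j\rangle$. By the spectral
theorem this is the Laplace transform of a positive measure $\nu$ of
mass $\sum_j\|\phi_j\|^2\le1$. Since
$F(t)=\int\sum_j(P_{t/2}\phi_j)^2d\mu\ge1/\kappa$, letting
$t\to\infty$ gives $\nu(\{0\})\ge1/\kappa$. If $F$ is constant, then
every $P_t$ fixes the $\phi_j$. By the Jensen argument above it also
fixes their products, so \eqref{eq:prune} does not involve the tree.
\end{proof}

\section{Approximating a hidden process by covarion models}\label{sec:approx}

We use the following observation twice. Multiplication is
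$L^2$-continuous on functions with values in $[0,1]$. Hence, if the
Markov operators in \eqref{eq:prune} converge strongly for each $t>0$
and the $\phi_j$ converge in $L^2$, then every pattern probability
converges.

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Covarion models are coherent, and each instance of coherence is a
linear condition involving two trees. This proves the `if' statement.
For the converse, start from the hidden process of Lemma
\ref{lem:rep}.

First we make the state space finite. Let $E$ be conditional
expectation onto a finite partition of $\Omega$ into sets of positive
measure, and let $\eta>0$. Replace $\phi_j$ by $E\phi_j$, and $P_t$
by the Markov operator
$$\exp\big(t(EP_\eta E-I)/\eta\big).$$
Along the net of finite partitions $E\to I$ strongly, so these
operators converge strongly to $\exp(t(P_\eta-I)/\eta)$. As
$\eta\downarrow0$, the latter converges strongly to $P_t$ by the
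spectral theorem. So any finite set of pattern probabilities can be
approximated in this way.

The modified recursion stays in the range of $E$. It describes a
chain on the set $[c]$ of parts, with a rate matrix $S$ that is
reversible for the measures $\sigma_i$ of the parts. A leaf in state
$i$ reports base $j$ with a probability $\pi_i(j)$. After a small
perturbation, all $\pi_i(j)$ and all off-diagonal $S_{ii'}$ are
positive.

Next we make the base part of the state. On $[c]\times[\kappa]$ put
$\mu(i,j)=\sigma_i\pi_i(j)$, and define $R_L$ by the rates
$$(i,j)\to(i,j'):\ L\pi_i(j'),\qquad\qquad
(i,j)\to(i',j):\ \frac{S_{ii'}}{\kappa\,\pi_i(j)}.$$
This matrix satisfies (1) and (2). Let $\Pi$ be the orthogonal
projection in $L^2(\mu)$ onto functions of the class alone. Then
$R_L=W-L(I-\Pi)$, where $W$ contains the switching rates, and
$\Pi W\Pi$ acts as $S$ on the range of $\Pi$. Block inversion shows
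that, as $L\to\infty$,
$$(I-R_L)^{-1}\longrightarrow(I-S)^{-1}\Pi.$$
These matrices are self-adjoint with spectrum in $[0,1]$. Apply to
them the continuous function $x\mapsto e^{t(1-1/x)}$, with value $0$
at $0$. This gives $\exp(tR_L)\to\exp(tS)\Pi$ for $t>0$. Since $\Pi$
sends the indicator of base $j$ to the function $i\mapsto\pi_i(j)$,
the pattern probabilities of $R_L$ converge to those of the finite
chain. A last small change ensures (3).
\end{proof}

\section{Construction of covarion parameters with a common distribution}\label{sec:mimic}

Let $d_1,\dots,d_m$ be metric trees with the same ranking on a set
$X$ of $n$ taxa. List the distinct values of $d_k$ as
$0=\delta^k_0<\delta^k_1<\dots<\delta^k_M$. Then
$d_k(x,y)=\delta^k_{i(x,y)}$, where neither $M$ nor the index
$i(x,y)$ depends on $k$.

We first find Gaussian covariances that are available on all the
trees.

\begin{lem}\label{lem:cone}
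There is a non-empty open set $\mathcal O$ of tuples
$(K_0,\dots,K_M)$ of symmetric $n\times n$ matrices with the
following property. For each tuple in $\mathcal O$ and each $k$, some
kernel $K$ as in Example \ref{ex:gauss} satisfies
$K(\delta^k_i)=K_i$ for $0\le i\le M$.
\end{lem}

\begin{proof}
Put $g_0=0$ and $g_{i+1}=g_i+\eta^i$. For small $\eta>0$, the slopes
$(g_{i+1}-g_i)/(\delta^k_{i+1}-\delta^k_i)$ are strictly decreasing
in $i$, for every $k$. Fix $k$ and omit it from the notation. By this
strict concavity there are $\lambda_0,\dots,\lambda_M>0$ with
$$g_l+\lambda_l(\delta_i-\delta_l)>g_i\qquad\text{for all }i\ne l.$$
Hence the matrix
$$H_{il}=\exp\big(-L\,[\,g_l+\lambda_l(\delta_i-\delta_l)-g_i\,]\big)$$
tends to the identity as $L\to\infty$. Choose one $L$ so large that,
for every $k$, $H$ is invertible and $H^{-1}\mathbf 1$ has positive
entries.

Up to positive row and column factors, $H$ is the matrix
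$(e^{-L\lambda_l\delta_i})$. So the linear system
$$\sum_{l=0}^Me^{-L\lambda_l\delta_i}\,C_l=K_i,\qquad 0\le i\le M,$$
always has a unique solution in symmetric matrices $C_l$. For
$K_i=e^{-Lg_i}I$, each $C_l$ is a positive multiple of $I$. This
tuple does not depend on $k$, and the $C_l$ remain positive definite
on a neighborhood $\mathcal O$ of it.
\end{proof}

A tuple in $\mathcal O$ and a map $\psi$ thus define one distribution
on $[\kappa]^X$ that arises from a coherent model on each $d_k$. Let
$\mathcal G$ be the set of these distributions.

We next show that $\mathcal G$ is as large as possible. Let $p$ be a
real array on $[\kappa]^X$ with sum $1$. For non-empty $Y\subseteq X$
and $\alpha:Y\to[\kappa-1]$, let $p(Y,\alpha)$ be the sum of the
entries whose index agrees with $\alpha$ on $Y$. These sums are
affine coordinates for $p$, because $1$ and the indicators of the
first $\kappa-1$ bases form a basis of the functions on $[\kappa]$.

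Say that $(Y,\alpha)$ and $(Y',\alpha')$ have the same \emph{type} if
some bijection $Y\to Y'$ preserves the bases and the indices
$i(\cdot,\cdot)$. Let $\A$ be the affine space of arrays for which
$p(Y,\alpha)$ depends only on the type. Every coherent model, on any
tree with the given ranking, has its distribution in $\A$.

The following proof adapts the standard argument for the linear
independence of weighted graph homomorphism numbers \cite{Lovasz}.

\begin{lem}\label{lem:span}
The affine span of $\mathcal G$ is $\A$.
\end{lem}

\begin{proof}
Otherwise there are constants, not all zero, such that
\begin{equation}\label{eq:rel}
\chi_0+\sum_{(Y,\alpha)}\chi_{Y,\alpha}\;
\mathbb E\prod_{y\in Y}\psi_{\alpha(y)}(Z_y)=0
\end{equation}
for all tuples in $\mathcal O$ and all $\psi$. The sum has one term
for each type.

Fix the tuple, and let $\psi_1,\dots,\psi_{\kappa-1}$ be any bounded
measurable functions. Substituting $1/\kappa+\eta(\psi_j-1/\kappa)$
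for $\psi_j$ in \eqref{eq:rel} gives a polynomial in $\eta$ that
vanishes for small $\eta$, and hence at $\eta=1$. So \eqref{eq:rel}
holds for all bounded functions. By monotone convergence it holds for
$$\psi_j(z)=\sum_{u=1}^nw_{j,u}\exp\big(z_u-\tfrac12K_0(u,u)\big),
\qquad w_{j,u}>0.$$
Write $\zeta_i(u,v)=e^{K_i(u,v)}$. For this choice, the expectation
in \eqref{eq:rel} equals
\begin{equation}\label{eq:hom}
\sum_{f:Y\to[n]}\ \prod_{y\in Y}w_{\alpha(y),f(y)}
\prod_{\{y,y'\}\subseteq Y}\zeta_{i(y,y')}\big(f(y),f(y')\big),
\end{equation}
the last product being over two-element subsets. The variables
$w_{j,u}$ and $\zeta_i(u,v)$, $u\le v$, range over an open set. Thus
\eqref{eq:rel} is an identity of polynomials.

Take a term of \eqref{eq:hom} with $f$ injective. Any
$(Y',\alpha',f')$ giving the same monomial has $f'$ injective with the
same image, as the $w$ factors show. The $w$ and $\zeta$ factors then
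show that $(f')^{-1}f$ preserves bases and indices. So this monomial
occurs for only one type, and $\chi_{Y,\alpha}=0$. This holds for
every type, so $\chi_0=0$ as well, a contradiction.
\end{proof}

\begin{lem}\label{lem:exact}
There are a non-empty open set $U\subset\A$ and a number $c_0$ such
that, for every $c>c_0$ and every $k$, each point of $U$ is the
distribution on $d_k$ of a covarion rate matrix with $c$ classes.
\end{lem}

\begin{proof}
By Lemma \ref{lem:span}, $\mathcal G$ contains the vertices of a
simplex of full dimension in $\A$. Let $p^*$ be an interior point. It
is enough to find a suitable neighborhood of $p^*$ for each $k$
separately.

By Theorem \ref{thm:univ} we may move the vertices slightly, keeping
$p^*$ in the interior, so that they are the distributions
$p_0,\dots,p_q$ on $d_k$ of covarion rate matrices $R^0,\dots,R^q$.
Let $c_0$ be their total number of classes, and let $R^{q+1}$ be a
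covarion rate matrix with $c-c_0$ classes. We may assume that all $c$
base-change matrices are distinct. Let $\mu^l$ be the stationary
vector of $R^l$.

For $p=\sum w_lp_l$ in the interior of the simplex and $0\le\eta<1$,
set
$$\mu=\big((1-\eta)w_0\mu^0,\ \dots,\ (1-\eta)w_q\mu^q,\ \eta\mu^{q+1}\big).$$
Take the block diagonal matrix formed from $R^0,\dots,R^{q+1}$, and
add the rate $\eta\,\mu(i',j)$ from $(i,j)$ to $(i',j)$ whenever
$i\ne i'$. The result is reversible for $\mu$, and for $\eta>0$ it is
a covarion rate matrix. Let $\Phi_\eta(p)\in\A$ be its distribution
on $d_k$, with root distribution $\mu$. This is continuous in
$(p,\eta)$, and $\Phi_0(p)=p$.

Let $B$ be a closed ball of radius $2\rho$ about $p^*$, inside the
interior of the simplex. Choose $\eta>0$ with
$\|\Phi_\eta(p)-p\|\le\rho$ on $B$. If $y\in\A$ and
$\|y-p^*\|<\rho$, then $p\mapsto y+p-\Phi_\eta(p)$ maps $B$ to
itself. By Brouwer's theorem it has a fixed point, at which
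$\Phi_\eta(p)=y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Under (a), each ranking is the reverse of the order of the pairwise
match probabilities, by Lemma \ref{lem:match}. This gives (b). Lemma
\ref{lem:exact} shows that (b) implies (c). Finally (c) implies (a),
since covarion models are coherent and informative.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
(i) The star tree with pendant lengths $2,4,\dots,2^n$ has distinct
pairwise distances. Inserting short internal edges shows that its
ranking holds on an open set of edge lengths for every binary
topology. Apply Lemma \ref{lem:exact} to one such tree for each
topology. Among parameters with this ranking, the preimage of $U$ is
open and non-empty.

(ii) Under a clock, $d(x,y)$ is twice the age of the most recent
common ancestor of $x$ and $y$. The ranking records that $d$ is
ultrametric, and records exactly the rooted topology and the order of
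the ages. Apply Theorem \ref{thm:rank}.

(iii) Suppose, say, that $|t_1-t_3|\le t_0$. Then $d(1,2)\le d(2,3)$
and $d(3,4)\le d(1,4)$, and at least one inequality is strict. Any
$d'$ with the same ranking has $d'(1,2)+d'(3,4)<d'(2,3)+d'(1,4)$,
which forces the topology $12|34$.

If instead all four differences exceed $t_0$, then $d(x,z)-d(y,z)$
has the sign of $t_x-t_y$ for all distinct $x,y,z$. Name the taxa so
that $t_w\le t_x\le t_y\le t_z$. Then
$$d(w,x)\le d(w,y)\le\{d(w,z),\,d(x,y)\}\le d(x,z)\le d(y,z).$$
The same inequalities, with the same cases of equality, hold on any
star tree whose pendant lengths are ordered in the same way. Only the
comparison of $d(w,z)$ with $d(x,y)$ can remain undecided, and only
if $t_w<t_x$ and $t_y<t_z$. In that case the star can be chosen to
give any of the three outcomes. So some star tree has the ranking of
$d$, and Theorem \ref{thm:rank} applies.
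\end{proof}

\section{Identifying the tree for a model of finite order}\label{sec:finite}

Let $F\in\F$ be non-constant, and let $d$ be scalene with at least
three taxa. A \emph{fit} to $(d,F)$ is a pair $(d',G)$, with
$G\in\F$, such that
$$G(d'(x,y))=F(d(x,y))\qquad\text{for all }x\ne y.$$
Here $d'$ is a metric tree, except that pendant edges may have length
zero as long as distinct taxa stay at positive distance. An equality
$\M'(d')=\M(d)$ yields a fit. We prove Theorems \ref{thm:finite} and
\ref{thm:dense} for all fits, as this will be needed for Corollary
\ref{cor:ml}.

In a fit, $G$ cannot be constant. So $d'=h(d)$, where
$$h=G^{-1}\circ F$$
is analytic and strictly increasing on the open interval
$J=\{s>0:G(\infty)<F(s)<G(0+)\}$. Our goal is to show that $h$ is
affine.

\begin{lem}\label{lem:shift}
Let $\Delta>0$ and $s_0,s_0+\Delta\in J$. If $h(s+\Delta)-h(s)$ is
constant near $s_0$, then $h$ is affine on $J$.
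\end{lem}

\begin{proof}
Write the constant as $\gamma\Delta$, with $\gamma>0$. By
analyticity, $h(s+\Delta)=h(s)+\gamma\Delta$ whenever both sides are
defined. If $J$ had a finite right endpoint, $h$ would tend to
infinity there, contrary to this identity. So $J\supseteq[s_0,\infty)$,
and
$$F(s_0+t)=G(h(s_0)+\gamma t)$$
for $t=0,\Delta,2\Delta,\dots$. Both sides are Laplace transforms in
$t$ of finite measures on $[0,\infty)$. Under the substitution
$x=e^{-\lambda\Delta}$, these become measures on $[0,1]$ with the
same moments. They are therefore equal, and the equation holds for
all $t\ge0$. Thus $h$ is affine on $[s_0,\infty)$, and hence on $J$.
\end{proof}

The topologies of $d$ and $d'$ may be unrelated, but they always
separate some large sets of taxa in the same way.

\begin{lem}\label{lem:cut}
If there are $n$ taxa, then there are disjoint sets $A,B$ of at least
$n/6$ taxa each such that
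$$d(a,b)=u_a+v_b,\qquad d'(a,b)=u'_a+v'_b\qquad(a\in A,\ b\in B).$$
Here $u_a,v_b$ are the distances to one internal vertex of $d$, and
$u'_a,v'_b$ are the distances to one internal vertex of $d'$.
\end{lem}

\begin{proof}
The tree $d$ has an internal vertex whose removal leaves components
with at most $n/2$ taxa each. These can be collected into two groups
$X_1,X_2$ of at least $n/3$ taxa: use one component of size at least
$n/3$ if there is one, and otherwise add components until that size
is reached. Obtain $X_1',X_2'$ from $d'$ likewise. If $X_1\cap X_1'$
and $X_2\cap X_2'$ both have at least $n/6$ elements, use them.
Otherwise $X_1\cap X_2'$ and $X_2\cap X_1'$ both do.
\end{proof}

Keep $N$ taxa from each of $A$ and $B$. As $d$ is scalene, we may
number them so that $u_1<\dots<u_N$ and $v_1<\dots<v_N$. Then the
$u'_a$ and $v'_b$ are also strictly increasing, and
\begin{equation}\label{eq:grid}
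F(u_a+v_b)=G(u_a'+v_b'),\qquad 1\le a,b\le N.
\end{equation}
We will repeatedly use a consequence of Rolle's theorem: a non-zero
linear combination of $k$ distinct real exponentials has at most
$k-1$ real zeros.

The next lemma is what removes the need to bound the competitor.

\begin{lem}\label{lem:order}
If $F$ has finite order $r$ and $N>r$, then $G$ has order $r$.
\end{lem}

\begin{proof}
Let $G$ be the transform of $\nu'$. By the integral form of the
Cauchy--Binet formula \cite{Karlin}, a $k\times k$ minor of the matrix
$(G(u_a'+v_b'))$ equals
$$\int_{\lambda_1<\dots<\lambda_k}\det\big(e^{-\lambda_lu_a'}\big)
\det\big(e^{-\lambda_lv_b'}\big)\,d\nu'(\lambda_1)\cdots d\nu'(\lambda_k),$$
where $a$ and $b$ run over the chosen rows and columns. By the bound
on zeros, such determinants never vanish. By continuity their sign
depends only on $k$, so the integrand is positive. The minor is
therefore non-zero exactly when $G$ has order at least $k$.

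So the rank of the matrix in \eqref{eq:grid} is the smaller of $N$
and the order of $G$. The same reasoning applied to $F$ shows that
this rank is $r$.
\end{proof}

We may now write
$$F(t)=\sum_{k=0}^{r-1}\omega_ke^{-\lambda_kt},\qquad
G(t)=\sum_{k=0}^{r-1}\omega_k'e^{-\lambda_k't},$$
with positive coefficients and increasing exponents, where
$\lambda_0=\lambda_0'=0$ and $r\ge2$.

\begin{lem}\label{lem:grid}
If $N\ge r^2$, then $h$ is affine.
\end{lem}

\begin{proof}
Let $\mathcal E$ be the span of the functions $e^{-\lambda_ku}$. The
two sides of \eqref{eq:grid} give two rank factorizations of the same
matrix. Comparing column spaces and row spaces, we find
$p_k,q_k\in\mathcal E$ with
$$p_k(u_a)=e^{-\lambda_k'u_a'},\qquad q_k(v_b)=e^{-\lambda_k'v_b'}$$
for all $a,b$. A member of $\mathcal E$ is determined by $r$ values.
Applying this in each variable in turn gives
\begin{equation}\label{eq:sep}
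F(u+v)=\sum_k\omega_k'\,p_k(u)\,q_k(v)\qquad\text{for all }u,v.
\end{equation}

Put $\rho_k=\lambda_k'/\lambda_1'$ and
$$W_k=p_1\frac{dp_k}{du}-\rho_k\,p_k\frac{dp_1}{du}.$$
The exponents in $W_k$ are non-zero numbers of the form
$\lambda_i+\lambda_j$, so there are at most $\binom{r+1}2-1$ of them.
Since $p_1$ has at most $r-1$ zeros, it is positive throughout at
least $N-r$ of the intervals $[u_a,u_{a+1}]$. At both ends of such an
interval $p_k/p_1^{\rho_k}=1$, so $W_k$ has a zero inside it. Now
$$N-r\ge r^2-r\ge\binom{r+1}2-1,$$
because $(r-1)(r-2)\ge0$. Hence $W_k$ vanishes identically, and
$p_k=p_1^{\rho_k}$ near $u_1$.

Thus, near $u_1$, there is one analytic function $f$ with
$p_k=e^{-\lambda_k'f}$ for all $k$. Likewise $q_k=e^{-\lambda_k'g}$
near $v_1$. Equation \eqref{eq:sep} becomes $h(u+v)=f(u)+g(v)$ near
$(u_1,v_1)$. Taking the mixed partial derivative shows that the
second derivative of $h$ vanishes on an interval, and hence on $J$.
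\end{proof}

\begin{lem}\label{lem:null}
Let $N=4r+2$. There is a set of measure zero in $\mathbb R^N$,
depending only on $r$, such that $h$ is affine whenever
$(u_1,\dots,u_N)$ lies outside it.
\end{lem}

\begin{proof}
Let $\vartheta$ consist of the coefficients and non-zero exponents of
$F$ and $G$, the numbers $v_1<v_2$, and a real number $w$. It ranges
over an open subset of $\mathbb R^{4r+1}$ if we drop the bounds on
the masses. The function
$$\Psi(\vartheta,u)=h(u+v_2)-h(u+v_1)-w$$
is analytic on the open set where it is defined. For the value of
$\vartheta$ given by our fit, with $w=v_2'-v_1'$, it vanishes at every
$u_a$.

Suppose $h$ is not affine. By Lemma \ref{lem:shift}, each $u_a$ is
then a zero of finite multiplicity. So $(\vartheta,u_a)$ lies in one
of the sets
$$\{\partial_u^k\Psi=0,\ \partial_u^{k+1}\Psi\ne0\},\qquad k\ge0.$$
By the implicit function theorem, these sets are covered by countably
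many graphs of analytic functions of $\vartheta$. Hence
$(u_1,\dots,u_N)$ lies in a fixed countable union of analytic images
of open subsets of $\mathbb R^{4r+1}$. This union has measure zero in
$\mathbb R^{4r+2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
In case (i), Lemmas \ref{lem:cut}--\ref{lem:grid} show that $h$ is
affine. In case (ii), use Lemma \ref{lem:null} in place of Lemma
\ref{lem:grid}. On a given topology there are finitely many choices
of an internal vertex and an ordered set of $N$ taxa. For each, the
linear map from edge lengths to $(u_a)$ is surjective, since the
pendant lengths vary independently. So the exceptional edge lengths
have measure zero.

In both cases $h(s)=\gamma s+\beta$ with $\gamma>0$, and so
$d'=\gamma d+\beta$. The identity $F(s)=G(\gamma s+\beta)$ between
finite exponential sums extends to all real $s$. If $F(0)=G(0)=1$, it
gives $G(\beta)=G(0)$, and so $\beta=0$.
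\end{proof}

\section{Identifying the tree by adding taxa}\label{sec:dense}

For models of infinite order, compactness replaces the count of
zeros. Every $G\in\F$ satisfies $|dG/dt|\le1/t$. Moreover, every
sequence in $\F$ has a subsequence that converges to a member of
$\F$, locally uniformly on $(0,\infty)$ with all derivatives. To see
this, take a vaguely convergent subsequence of the measures, and note
that $\lambda^le^{-\lambda t}$ vanishes at infinity. The bound
$G\ge1/\kappa$ passes to the limit.

\begin{lem}\label{lem:compact}
Let $d$ and $F$ be as in Section \ref{sec:finite}. Let $d_k'$ be trees
of the kind allowed in a fit, and let $G_k\in\F$. Suppose that
$G_k(d_k'(x,y))\to F(d(x,y))$ for all $x\ne y$. Rescale each $d_k'$
to have diameter $1$, and the argument of $G_k$ correspondingly. Then
a subsequence of $(d_k',G_k)$ converges to a fit to $(d,F)$.
\end{lem}

\begin{proof}
Pass to a subsequence on which the topology is constant, the edge
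lengths converge, and $G_k\to G$. Let $d'$ be the limiting distance.
Then $G(d'(x,y))=F(d(x,y))$ whenever $d'(x,y)>0$. Suppose
$d'(x,y)=0$ with $x\ne y$. Since the diameter is $1$, some $z$ has
$d'(x,z)=d'(y,z)>0$. But then $d(x,z)=d(y,z)$, whereas $d$ is
scalene. So $(d',G)$ is a fit, once internal edges of length zero are
contracted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Suppose the statement fails for fits. Then there are scalene
extensions $d_k$ of $d_0$, of diameter at most $D$, on sets $X_k$
with $|X_k|\to\infty$, and fits $(d_k',G_k)$ to $(d_k,F)$ with
$\err_Y(d_k',d_0)\ge\epsilon$. Rescale $d_k'$ to have diameter $1$ on
$Y$. By Lemma \ref{lem:compact}, we may assume that $(d_k'|_Y,G_k)$
converges to a fit $(d',G)$ to $(d_0,F)$. Write $h_k=G_k^{-1}\circ F$
and $h=G^{-1}\circ F$. It suffices to prove that $h$ is affine, since
then $\err_Y(d_k',d_0)\to0$.

Let $z\in X_k\smallsetminus Y$. In $d_k$, the taxon $z$ attaches to
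some edge of the tree induced on $Y$, possibly at an endpoint. That
edge splits $Y$ into two parts. For $b$ in one part, the path from
$z$ to $b$ passes through the corresponding endpoint. The same holds
in $d_k'$. As $|Y|\ge9$, some three taxa of $Y$ lie in a common part
for both splits.

Because $h_k$ is increasing, the two metrics order these three taxa
by distance from $z$ in the same way. Call them $b_0,b_1,b_2$, with
the nearest first, and put $s(z)=d_k(z,b_1)$ and $t(z)=d_k'(z,b_1)$.
The triangle inequality gives $s(z)\ge d_0(b_0,b_1)/2$ and
$t(z)\ge d_k'(b_0,b_1)/2$. So both are bounded away from zero,
uniformly in $z$ and $k$. Further,
$$d_k(z,b_2)=s(z)+\Delta,\qquad d_k'(z,b_2)=t(z)+\Delta_k,$$
where $\Delta>0$ and $\Delta_k\in(0,1]$ depend on $z$ only through
$b_1$, $b_2$ and the two edges.

The number of such choices is bounded, and $\Delta$ lies in a finite
set determined by $d_0$. After passing to a subsequence, there are
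therefore sets $V_k\subset X_k$ with $|V_k|\to\infty$ on which the
choices are constant, with $\Delta$ independent of $k$ and
$\Delta_k\to\Delta'$. For $z\in V_k$,
\begin{equation}\label{eq:zeros}
h_k(s(z)+\Delta)-h_k(s(z))-\Delta_k=0.
\end{equation}
The numbers $s(z)$, $z\in V_k$, are distinct, because $d_k$ is
scalene.

We have $s(z)\le D$, and
$$F(s(z))-F(s(z)+\Delta)=G_k(t(z))-G_k(t(z)+\Delta_k)\le1/t(z).$$
The left side is bounded away from zero, so $t(z)$ is bounded above.
Thus all the points $(s(z),t(z))$ lie in one compact subset of
$(0,\infty)^2$. Passing to a further subsequence and shrinking the
$V_k$, we may assume that these points converge uniformly to some
$(s_0,t_0)$, while still $|V_k|\to\infty$.

In the limit, $F(s_0)=G(t_0)$ and $F(s_0+\Delta)=G(t_0+\Delta')$. So
$s_0$ and $s_0+\Delta$ lie in the domain of $h$. Since $G$ has
negative derivative, $h_k\to h$ uniformly near these two points, with
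all derivatives. By \eqref{eq:zeros}, the functions
$h_k(s+\Delta)-h_k(s)-\Delta_k$ have an unbounded number of distinct
zeros tending to $s_0$. Rolle's theorem then shows that
$h(s+\Delta)-h(s)-\Delta'$ vanishes at $s_0$ together with all its
derivatives. Being analytic, it vanishes near $s_0$. By Lemma
\ref{lem:shift}, $h$ is affine.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ml}]
Let $p=\M(d)$, and let $\bar p_k$ and $q_k$ be the empirical and
fitted distributions. By Theorem \ref{thm:univ}, the supremum of the
likelihood is at least the likelihood of $p$. In terms of
Kullback--Leibler divergence, this gives
$$\mathrm{KL}(\bar p_k\,\|\,q_k)\le\mathrm{KL}(\bar p_k\,\|\,p)+o(1).$$
Almost surely $\bar p_k\to p$ and the right side tends to zero. Then
$q_k\to p$ by Pinsker's inequality.

By Lemma \ref{lem:compact}, every subsequence of the rescaled
$\hat d_k$ has a further subsequence converging to the tree $d'$ of a
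fit. The two theorems, as proved for fits, give $\err_X(d',d)=0$ and
$\err_Y(d',d)<\epsilon$ respectively. The error is an infimum of
continuous functions of $d'$, so it is upper semicontinuous. The
claims follow.
\end{proof}

\section{Identifying the model}\label{sec:model}

\begin{proof}[Proof of Theorem \ref{thm:model}]
Let $Y\subset X$ be finite, with $|Y|\ge9$. Infinitely many taxa lie
within distance $1$ of $Y$, so Theorem \ref{thm:dense} gives
$\err_Y(d',d)=0$. Since $d$ is not constant on pairs from $Y$, it
follows that $d'=\gamma d+\beta$ on $Y$, with uniquely determined
constants and $\gamma>0$. Enlarging $Y$ shows that this holds on $X$.
As $d$ takes arbitrarily small positive values, $\beta\ge0$. Replacing
$\M'$ by $\tilde d\mapsto\M'(\gamma\tilde d+\beta)$, we may assume
$d'=d$. We must then show that $\M=\M'$.

Take hidden processes for the two models, and form their direct sum
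on $L^2(\Omega\sqcup\Omega')$. We again write $P_t$, $\phi_j$ and
$\hat a$ for the resulting objects. The difference between the two
probabilities of a pattern $a$ is $\Lambda(\hat a)$, where
$\Lambda=\int_\Omega-\int_{\Omega'}$ is a continuous linear
functional. By the spectral theorem, $t\mapsto P_tf$ is analytic for
$t>0$ and continuous at $0$. This has the following consequence.
\begin{enumerate}
\item[$(*)$] If a closed subspace contains $P_tf$ for a set of $t$
with an accumulation point in $(0,\infty)$, then it contains $P_tf$
for all $t\ge0$.
\end{enumerate}

Let $\mathbb T$ be the union of the trees spanned by finite subsets
of $X$, with edges regarded as intervals. For
$v\in\mathbb T\smallsetminus X$ and $x\in X$, let $C(v,x)$ be the set
of taxa whose path to $x$ avoids $v$. A finite subset of $C(v,x)$,
with any choice of bases, defines a pattern $a$ rooted at $v$. Let
$H(v,x)$ be the closed span of the corresponding $\hat a$. By
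hypothesis, $\Lambda$ vanishes on $H(v,x)$. So it suffices to show
that the intersection $H$ of all these spaces contains $\hat a$ for
every pattern $a$.

Fix $v$ and $x$, and choose distinct taxa $z_i\to x$ in
$C(v,x)\smallsetminus\{x\}$. The distances $d(v,z_i)$ tend to
$d(v,x)>0$. They are distinct, since the distances from the $z_i$ to
a taxon outside $C(v,x)$ are distinct. By $(*)$, $H(v,x)$ contains
every $P_t\phi_j$. Hence $H$ contains these functions and their sum
$1$.

Next let $f,g\in H$ be bounded. Let $w_i$ be the point where the
paths from $v$ to $x$ and to $z_i$ separate. Taxa are leaves, so
$w_i\notin X$, and $w_i\to x$. The sets $C(w_i,x)$ and $C(w_i,z_i)$
are contained in $C(v,x)$ and lie in different directions from $w_i$.
Consequently
$$P_{d(v,w_i)}(\hat a\,\hat b)\in H(v,x)$$
for the patterns $a$ and $b$ that span $H(w_i,x)$ and $H(w_i,z_i)$.
Multiplication by a bounded function is continuous, so we may pass to
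the limit in one factor at a time. This gives
$P_{d(v,w_i)}(fg)\in H(v,x)$. The numbers $d(v,w_i)$ tend to $d(v,x)$
and are strictly smaller, so $(*)$ applies. Since $v$ and $x$ were
arbitrary, $P_t(fg)\in H$ for all $t\ge0$.

The bounded members of $H$ thus include the $P_t\phi_j$, and are
closed under products and under every $P_t$. By \eqref{eq:prune}, they
include every $\hat a$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aldous}
D.~J. Aldous. Exchangeability and related topics. In \emph{\'Ecole
d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in
Math. 1117. Springer, 1985.

\bibitem{ALR}
E.~S. Allman, C.~Long, and J.~A. Rhodes. Phylogenomic models from
tree symmetries. {\tt arXiv:2303.07383}.

\bibitem{AR06}
E.~S. Allman and J.~A. Rhodes. The identifiability of tree topology
for phylogenetic models, including covarion and mixture models.
\emph{J. Comput. Biol.}, 13:1101--1113, 2006.

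\bibitem{AR09}
E.~S. Allman and J.~A. Rhodes. The identifiability of covarion models
in phylogenetics. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.},
6:76--88, 2009. {\tt arXiv:0801.2982}.

\bibitem{Baele}
G.~Baele et al. Markov-modulated continuous-time Markov chains to
identify site- and branch-specific evolutionary variation.
{\tt arXiv:1906.05136}.

\bibitem{BSR}
H.~Ba\~nos, E.~Susko, and A.~J. Roger. Are profile mixture models
over-parameterized? bioRxiv 2022.02.18.481053.

\bibitem{BCR}
C.~Berg, J.~P.~R. Christensen, and P.~Ressel. \emph{Harmonic Analysis
on Semigroups}. Springer, 1984.

\bibitem{EW}
S.~N. Evans and T.~Warnow. Unidentifiable divergence times in
rates-across-sites models. {\tt arXiv:q-bio/0408011}.

\bibitem{FM}
W.~M. Fitch and E.~Markowitz. An improved method for determining
codon variability in a gene and its application to the rate of
fixation of mutations in evolution. \emph{Biochem. Genet.},
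4:579--593, 1970.

\bibitem{HS}
T.~H. Hildebrandt and I.~J. Schoenberg. On linear functional
operations and the moment problem for a finite interval in one or
several dimensions. \emph{Ann. of Math.}, 34:317--328, 1933.

\bibitem{Huel}
J.~Huelsenbeck. Testing a covariotide model of DNA substitution.
\emph{Mol. Biol. Evol.}, 19:698--707, 2002.

\bibitem{KS}
B.~Kagy and S.~Sullivant. Identifiability of large phylogenetic
mixtures for many phylogenetic model structures.
{\tt arXiv:2508.05832}.

\bibitem{Karlin}
S.~Karlin. \emph{Total Positivity}, Vol.~I. Stanford University
Press, 1968.

\bibitem{LP}
N.~Lartillot and H.~Philippe. A Bayesian mixture model for
across-site heterogeneities in the amino-acid replacement process.
\emph{Mol. Biol. Evol.}, 21:1095--1109, 2004.

\bibitem{Lovasz}
L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American
Mathematical Society, 2012.

\bibitem{MMS}
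F.~A. Matsen, E.~Mossel, and M.~Steel. Mixed-up trees: the structure
of phylogenetic mixtures. {\tt arXiv:0705.4328}.

\bibitem{MR}
E.~Mossel and S.~Roch. Identifiability and inference of
non-parametric rates-across-sites models on large-scale phylogenies.
{\tt arXiv:1108.0129}.

\bibitem{RS}
J.~A. Rhodes and S.~Sullivant. Identifiability of large phylogenetic
mixture models. {\tt arXiv:1011.4134}.

\bibitem{SS}
C.~Semple and M.~Steel. \emph{Phylogenetics}. Oxford University
Press, 2003.

\bibitem{Steel09}
M.~Steel. A basic limitation on inferring phylogenies by pairwise
sequence comparisons. \emph{J. Theoret. Biol.}, 256:467--472, 2009.

\bibitem{SSH}
M.~A. Steel, L.~A. Sz\'ekely, and M.~D. Hendy. Reconstructing trees
when sequence sites evolve at variable rates. \emph{J. Comput.
Biol.}, 1:153--163, 1994.

\bibitem{TS}
C.~Tuffley and M.~Steel. Modeling the covarion hypothesis of
nucleotide substitution. \emph{Math. Biosci.}, 147:63--91, 1998.

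\bibitem{Whelan}
S.~Whelan. Spatial and temporal heterogeneity in nucleotide sequence
evolution. \emph{Mol. Biol. Evol.}, 25:1683--1694, 2008.

\bibitem{YAR}
S.~Yourdkhani, E.~S. Allman, and J.~A. Rhodes. Parameter
identifiability for a profile mixture model of protein evolution.
{\tt arXiv:2007.02185}.

\end{thebibliography}

\end{document}
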